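# Iterated Chattering in Deep Limits of ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thorpe and van Gennip identified the deep layer limit of residual network training with an $H^1$ penalty on the weights. For $C^2$ activations and losses they showed that its minimisers lie in $H^2_{\rm loc}$. We study how far this regularity extends to ReLU. For Lipschitz activations and locally Lipschitz losses, minimisers lie in $W^{2,\infty}$. For ReLU they need not be piecewise $C^2$, and their singularities can be nested to any finite order. With the squared loss and any positive regularisation parameters, we construct for each $k\ge2$ a nonempty open set of training data, in width $2k$, on which the global minimiser is unique and the times at which one neuron switches on one sample have a nonempty $k$-th derived set. For the same data and all large $n$, every optimal $n$-layer network switches that neuron at least $c(\log n)^k$ times on that sample. The data are specially constructed and have small labels.

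**Keywords:** residual networks, deep layer limits, regularity, chattering, Fuller phenomenon

**MSC:** 49N60, 49K15, 49J45, 68T07

## 1 Introduction

A residual network [9] can be read as an Euler scheme in which depth plays the role of time [4, 8]. Training then resembles an optimal control problem. Thorpe and van Gennip [16] made this rigorous. They penalise differences between the weights of consecutive layers, and prove that the training problems $\Gamma$-converge to a problem constrained by an ordinary differential equation.

Their convergence theorem allows the rectified linear unit (ReLU). Their regularity result, that minimisers of the limit belong to $H^2_{\rm loc}$, requires a $C^2$ activation. This paper is about the regularity available for ReLU.

It is natural to expect piecewise smooth optimal weights, with each neuron turning on and off finitely often along each training trajectory. For constant weights the number of switches is indeed finite, because continuous piecewise affine systems have no Zeno behaviour [17]. Moreover, the penalty is designed to suppress oscillation between layers.

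We show that this expectation fails on open sets of training data. The switching times of the unique global minimiser can accumulate, their accumulation points can accumulate, and this can be repeated $k$ times in width $2k$. The effect is also visible at finite depth, as a lower bound of order $(\log n)^k$ on the number of switches.

Accumulation of switching times, called *chattering*, is classical in optimal control. It was found by Fuller [5], and it is forced at junctions with singular arcs of even order [14, 18]. Kupka [12] proved that chattering extremals can be structurally stable, and chaotic chattering is studied in [10]. If the smooth control system may be chosen freely, any measurable control can be made optimal [15]. For generic single-input control-affine systems, Boarotto and Sigalotti [3] bound the order of iterated accumulation in terms of the dimension. Our notion of order is modelled on theirs. None of these results applies to network training, where the dynamics and the penalty are prescribed and only finitely many data points can be chosen. Global optimality also has to be proved, since the problem is not convex.

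For neural networks, the $H^1$-regularised problem is studied further in [6, 11]. Marion, Wu, Sander and Biau [13, Appendix D] sketch an example in which gradient flow with ReLU, started from small alternating weights, destroys smoothness across layers. That example concerns a training trajectory, whereas ours concerns the global minimiser of a penalised problem. We know of no earlier example in which an optimal network has even one accumulation point of switching times.

Section 2 states the results, Section 3 fixes notation, and Section 4 contains the proofs. Section 5 discusses limitations and open questions.

### 1.1 The Finite Layer Problem

We use the model of [16] with Euclidean and Frobenius norms. The training data are $(x_s,y_s)\in\mathbb R^d\times\mathbb R^d$, $s=1,\dots,S$. The states of sample $s$ are
$$X^{(n)}_{s,l+1}=X^{(n)}_{s,l}+\tfrac1n\sigma\big(K^{(n)}_lX^{(n)}_{s,l}+b^{(n)}_l\big),\qquad X^{(n)}_{s,0}=x_s,\qquad l=0,\dots,n-1,$$
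where $\sigma$ acts componentwise. Given a loss $\mathcal L$ and an output map $h$, the objective is
$$\mathcal E_n=\sum_s\mathcal L\big(h(WX^{(n)}_{s,n}+c),y_s\big)+\alpha_1R^{(1)}_n+\alpha_2R^{(2)}_n+\alpha_3|W|^2+\alpha_4|c|^2,$$
with
$$R^{(1)}_n=n\sum_{l=1}^{n-1}|K^{(n)}_l-K^{(n)}_{l-1}|^2+\tau_1|K^{(n)}_0|^2,\qquad R^{(2)}_n=n\sum_{l=1}^{n-1}|b^{(n)}_l-b^{(n)}_{l-1}|^2+\tau_2|b^{(n)}_0|^2 .$$
Throughout, $\alpha_1,\dots,\alpha_4,\tau_1,\tau_2$ are arbitrary fixed positive numbers.

### 1.2 The Deep Layer Limit

For $K\in H^1([0,1];\mathbb R^{d\times d})$ and $b\in H^1([0,1];\mathbb R^d)$ let
$$\dot X_s=\sigma(z_s),\qquad z_s=KX_s+b,\qquad X_s(0)=x_s .$$
The limiting objective is
$$\mathcal E_\infty=\sum_s\mathcal L\big(h(WX_s(1)+c),y_s\big)+\alpha_1R^{(1)}_\infty+\alpha_2R^{(2)}_\infty+\alpha_3|W|^2+\alpha_4|c|^2,$$
where $R^{(1)}_\infty=\|\dot K\|_{L^2}^2+\tau_1|K(0)|^2$ and $R^{(2)}_\infty=\|\dot b\|_{L^2}^2+\tau_2|b(0)|^2$.

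### 1.3 The Mechanism

Here is an informal description of the construction. The corner of ReLU acts as an exact penalty, so an optimal neuron can keep $d$ samples on its switching hyperplane for a whole interval. These *anchors* determine the hyperplane. The signed distance $D$ from it of one further sample, the *probe*, can then be changed only by moving samples.

A second neuron moves two of the anchors, so its weights control $\dot D$, and the $H^1$ penalty charges for $\ddot D$. The optimality conditions become a perturbation of $D^{(4)}=-\operatorname{sign}D$. Solutions of this equation come to rest through infinitely many sign changes.

We then use the probe of one hyperplane as an anchor of the next. Each sign change creates a corner in the velocity of that anchor, which the next system cannot follow. The next system is disturbed on a much shorter interval, and chatters in turn.

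## 2 Main Results

A *switching time* of neuron $i$ on sample $s$ is a boundary point in $(0,1)$ of the set $\{t:z_{s,i}(t)>0\}$. For a subset $Z$ of an open interval $I$, put $Z^{(0)}=Z$, and let $Z^{(j+1)}$ be the set of accumulation points of $Z^{(j)}$ in $I$. We say that $Z$ has *order* $j$ if $Z^{(j)}\ne\emptyset=Z^{(j+1)}$. Classical chattering has order one.

**Assumptions 2.1.** The activation is $\sigma(z)=\max\{z,0\}$, the output map $h$ is the identity, and $\mathcal L(z,y)=|z-y|^2$.

**Theorem 2.2.** *Let Assumptions 2.1 hold, and let $k\ge2$, $d=2k$ and $S=(k+1)(2k+1)$. There are a nonempty open set $\mathcal U\subset(\mathbb R^d\times\mathbb R^d)^S$, an open interval $I\subset(0,1)$ and sample indices $q_1,\dots,q_k$ such that the following hold for every training set in $\mathcal U$.*

1. *$\mathcal E_\infty$ has exactly one minimiser $(K,b,W,c)$.*
2. *For $j=1,\dots,k$, the switching times in $I$ of neuron $j$ on sample $q_j$ form a set of order $j$.*
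3. *The set of times in $I$ at which $(K,b)$ is not twice differentiable has a nonempty $(k-1)$-th derived set.*

In particular, piecewise $C^2$ regularity fails on an open set of data with four neurons and fifteen samples. On the other hand, the second derivative is always bounded.

**Proposition 2.3.** *Let $\sigma$ be Lipschitz, and let $z\mapsto\mathcal L(h(z),y)$ be locally Lipschitz for each $y$. For any training data, every minimiser of $\mathcal E_\infty$ satisfies $K,b\in W^{2,\infty}([0,1])$.*

The proposition follows from standard optimality conditions. It improves the $H^2_{\rm loc}$ result of [16] to $C^{1,1}$ under weaker smoothness assumptions. The theorem shows that $C^{1,1}$ cannot be replaced by piecewise $C^2$, even for generic data.

**Corollary 2.4.** *In the setting of Theorem 2.2, fix a training set in $\mathcal U$. There are $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and every minimiser of $\mathcal E_n$, the sequence*
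$$\big(K^{(n)}_lX^{(n)}_{q_k,l}+b^{(n)}_l\big)_k,\qquad l=0,\dots,n-1,$$
*changes sign at least $c_0(\log n)^k$ times.*

## 3 Background Material

### 3.1 Notation

We write $e_i$ for the standard basis vectors, $\mathbf 1=\sum_ie_i$, $\tilde x=(x,1)$, and $\odot$ for the componentwise product. We put $J_r(t)=(t-r,t+r)$. Bold letters such as $\mathbf X=(X_s)_s$ collect all samples.

Let $\theta=(K,b)$, with rows $\theta_i=(K_i,b_i)$, so that $z_{s,i}=\theta_i\cdot\tilde X_s$. We equip $H^1$ with the Hilbert norm
$$\|\theta\|^2=2\alpha_1R^{(1)}_\infty+2\alpha_2R^{(2)}_\infty,$$
and use the same norm for single rows. Set $\mathsf A=\operatorname{diag}(2\alpha_1\mathrm{Id},2\alpha_2)$ and
$$G(t,t')=\operatorname{diag}(G_1\mathrm{Id},G_2),\qquad G_i(t,t')=\frac{\tau_i^{-1}+\min\{t,t'\}}{2\alpha_i},\qquad \varphi_i(t)=\int_0^1G_i(t,t')\,dt'>0 .$$
The integral operator with kernel $G$ satisfies $\langle Gf,v\rangle=\int_0^1f\cdot v\,dt$.

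### 3.2 The Reduced Problem

We study functionals of the form
$$\mathcal F(\theta)=\tfrac12\|\theta\|^2+\varepsilon\Lambda(\mathbf X(1)). \tag{1}$$
Under Assumptions 2.1 the output layer can be eliminated by ridge regression. Define
$$\Lambda_{\mathbf y}(\mathbf X)=\min_{W,c}\Big\{\sum_s|WX_s+c-y_s|^2+\alpha_3|W|^2+\alpha_4|c|^2\Big\}.$$
This function is nonnegative and smooth in $(\mathbf X,\mathbf y)$. The minimising pair $(W,c)$ is unique, and $\nabla_{X_s}\Lambda_{\mathbf y}=2W^\top(WX_s+c-y_s)$. Since $\Lambda_{\sqrt\varepsilon\mathbf y}=\varepsilon\Lambda_{\mathbf y}$, training with the labels $\sqrt\varepsilon\,\mathbf y$ is equivalent to minimising (1) with $\Lambda=\Lambda_{\mathbf y}$.

We use two elementary facts.

- **(F1)** By Grönwall's inequality, $\mathbf X$ is a Lipschitz function of $(\theta,\mathbf x)$ on bounded sets, in the supremum norm. In particular $\theta\mapsto\mathbf X(1)$ is weakly sequentially continuous on $H^1$.
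- **(F2)** Suppose that the sum of $\frac12\|\cdot\|^2$ and a weakly sequentially continuous functional has a unique minimiser. Then every bounded minimising sequence converges to it in norm. Indeed, every weak limit point is the minimiser, and the norms converge.

In the proofs, $c$ and $C$ denote positive constants which may change from line to line, and $h$ denotes an increment. Constants may depend on $k$ and on the regularisation parameters. Dependence on $\varepsilon$ is shown by a subscript. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ unless stated otherwise, and are uniform in $t$.

## 4 Proofs

Section 4.1 derives the optimality conditions. Sections 4.2 and 4.3 construct the data and locate the global minimiser. Sections 4.4 and 4.5 reduce the optimality conditions to a chain of scalar differential inequalities. The theorem is proved in Section 4.6 and the corollary in Section 4.7.

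### 4.1 Regularity of Minimisers

**Lemma 4.1.** *Let $\sigma$ be Lipschitz, let $\Lambda$ be locally Lipschitz, and let $\theta$ minimise (1). There are Lipschitz functions $p_s$ and bounded measurable functions $\chi_s$ such that, with $\mu_s=\chi_s\odot p_s$,*
$$\dot p_s=-K^\top\mu_s,\qquad \langle\theta,v\rangle+\varepsilon\sum_s\int_0^1\mu_s\cdot v\tilde X_s\,dt=0\quad\text{for all }v\in H^1. \tag{2}$$
*If $\Lambda\in C^1$, then $\mathbf p(1)=\nabla\Lambda(\mathbf X(1))$. For ReLU we have $\chi_{s,i}\in[0,1]$, with $\chi_{s,i}=1$ where $z_{s,i}>0$ and $\chi_{s,i}=0$ where $z_{s,i}<0$.*

*Proof.* We use the standard method of smoothing with an added penalty (see [1]). Mollify $\sigma$ and $\Lambda$ at scale $\delta$. The resulting functionals $\mathcal F_\delta$ converge to $\mathcal F$ uniformly on the closed unit ball about $\theta$. Let $\theta^\delta$ minimise $\mathcal F_\delta+\|\cdot-\theta\|^2$ on that ball. Then
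$$\|\theta^\delta-\theta\|^2\le2\sup|\mathcal F_\delta-\mathcal F|\to0,$$
so $\theta^\delta$ is an interior point for small $\delta$.

The first variation gives (2) for the smoothed problem, with $\chi_s^\delta=\sigma_\delta'(z_s^\delta)$, with $\mathbf p^\delta(1)=\nabla\Lambda_\delta(\mathbf X^\delta(1))$, and with the additional term $2\langle\theta^\delta-\theta,v\rangle$. The $\chi^\delta_s$ are bounded, and the $p_s^\delta$ are bounded in $W^{1,\infty}$. Along a subsequence the former converge weakly-$*$ and the latter uniformly. Since $z_s^\delta\to z_s$ uniformly, the limits have the stated properties. ∎

We call any $\theta$ which satisfies the conclusions of the lemma an *extremal*. The second equation in (2) is equivalent to
$$\mathsf A\ddot\theta_i=\varepsilon\sum_s\mu_{s,i}\tilde X_s,\qquad\dot\theta(1)=0,\qquad\dot K(0)=\tau_1K(0),\qquad\dot b(0)=\tau_2b(0). \tag{3}$$

*Proof of Proposition 2.3.* Fix the output layer at its optimal value, and apply Lemma 4.1 with $\varepsilon=1$. The right-hand side of the differential equation in (3) is bounded. ∎

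From now on Assumptions 2.1 hold, and $d=2k\ge4$.

### 4.2 Construction of the Inputs

We pair neuron $j\le k$ with neuron $\bar j=k+j$. Let $P$ be the $d\times d$ matrix whose $(i,i')$ entry is $0$ if $i$ and $i'$ are equal or paired, and $1$ otherwise. Its row sums are $d-2$, so $\Gamma=\mathrm{Id}-P/d$ is positive definite. Let $\nu_1,\dots,\nu_d$ be the columns of $\Gamma^{1/2}$. They are unit vectors, paired ones are orthogonal, and all other inner products equal $-1/d$.

The off-diagonal entries of $P+P^2$ are positive. The binomial series for $\Gamma^{1/2}$ therefore gives
$$(\nu_i)_{i'}<0\qquad\text{for }i\ne i'. \tag{4}$$
Put $\omega_j=e_j-e_{\bar j}$ for $1\le j\le k$, and $\omega_0=\omega_{k+1}=0$. Since $P\omega_j=0$ and $P\mathbf 1=(d-2)\mathbf 1$, we have $\nu_i\cdot\omega_j=(\omega_j)_i$ and $\nu_i\cdot\mathbf 1=\sqrt{2/d}$.

We now define points of $\mathbb R^d$. Each point also serves as the name of a sample.

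**Probes and anchors.** Let
$$q_j=-\sqrt{d/2}\,\mathbf 1+\omega_j+\omega_{j+1}\quad(0\le j\le k),\qquad a_j^\pm=\nu_{\bar j}\pm\frac{q_j-q_{j-1}}{2d}\quad(1\le j\le k).$$
For $1\le j\le k$, the vector $q_j-q_{j-1}=\omega_{j+1}-\omega_{j-1}$ is nonzero. It is orthogonal to $e_j$, $e_{\bar j}$, $\nu_j$ and $\nu_{\bar j}$. We have $a_j^+\cdot a_j^->0$ and
$$\tilde q_j=\tilde q_{j-1}+d(\tilde a_j^+-\tilde a_j^-). \tag{5}$$
The inner product $\nu_i\cdot q_j$ vanishes for $i\in\{j,j+1\}\cap\{1,\dots,k\}$ and is negative otherwise. The inner product $\nu_i\cdot a_j^\pm$ vanishes for $i=j$, equals $1$ for $i=\bar j$, and is negative otherwise.

The points $a_j^+,a_j^-,q_{j-1}$ are not collinear, as one sees by taking inner products with $\nu_{\bar j}$. The set $\{x:\nu_j\cdot x=0,\ \nu_i\cdot x<0\text{ for }i\ne j\}$ is nonempty and relatively open in $\nu_j^\perp$. Choose $o_{j,1},\dots,o_{j,d-3}$ in it so that
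$$\mathcal A_j=\{a_j^+,a_j^-,q_{j-1},o_{j,1},\dots,o_{j,d-3}\}$$
is an affine basis of $\nu_j^\perp$. These are the *anchors* of neuron $j$, and $q_j$ is its *probe*. A *contact* is a pair $(s,j)$ with $j\le k$ and $s\in\mathcal A_j\cup\{q_j\}$.

**Drivers.** We assign weights to the contacts. Put $M_{q_j,j}=1$, and $M_{s,j}=2d$ for each anchor except $o_{j,1}$. Let $M_j=\sum_sM_{s,j}$ and
$$g_j=\frac1{M_j}\Big(\nu_j+\sum_{s\in\mathcal A_j\cup\{q_j\}}M_{s,j}\,s\Big).$$
Choose the weight of $o_{j,1}$ to be at least $2d$, and so large that $\nu_i\cdot g_j<0$ for all $i\neq j$. Note that $\nu_j\cdot g_j>0$.

**Scaling.** The reference input of each sample $s$ defined so far is $x^0_s=Ls$, where $L$ is a large constant. Define
$$f_j=(L\nu_j,0)=M_j\tilde x^0_{g_j}-\sum_sM_{s,j}\tilde x^0_s,\qquad f_{\bar j}=(L\nu_{\bar j},1)=\tfrac12\big(\tilde x^0_{a_j^+}+\tilde x^0_{a_j^-}\big), \tag{6}$$
and let $\vartheta^0$ have rows $\vartheta^0_i=Gf_i$. Thus $\vartheta_j^0=(L\varphi_1\nu_j,0)$ and $\vartheta^0_{\bar j}=(L\varphi_1\nu_{\bar j},\varphi_2)$. Fix $L$ so large that $\vartheta_i^0(t)\cdot\tilde x_s^0$ has the sign of $\nu_i\cdot s$ for all $i$, $s$ and $t$.

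We prescribe the intended values $\pi_s\in\mathbb R^d$ of the adjoint states by
$$\pi_{s,j}=2M_{s,j}\ \text{ at contacts},\qquad\pi_{g_j,j}=-M_j,\qquad\pi_{a_j^\pm,\bar j}=-\tfrac12,$$
with all other entries zero.

**Balancing samples.** Finally, add samples $B_1,\dots,B_d$ with $\pi_{B_i}=e_i$ and
$$x^0_{B_i}=-\gamma\mathbf 1-e_i-\sum_{s}\pi_{s,i}x_s^0,$$
where the sum runs over the earlier samples. Fix $\gamma>0$ so large that every entry of $\vartheta^0(t)\tilde x^0_{B_i}$ is negative for all $t$. Summing over all samples, we obtain
$$\sum_s\pi_s(x_s^0)^\top=-Q,\qquad Q=\mathrm{Id}+\gamma\mathbf 1\mathbf 1^\top . \tag{7}$$

There are $(k+1)+kd+d=(k+1)(2k+1)$ samples. For all $t\in[0,1]$,
$$\vartheta^0_i(t)\cdot\tilde x^0_s\ \begin{cases}=0&\text{if }(s,i)\text{ is a contact},\\>0&\text{if }(s,i)=(g_j,j)\text{ or }(a_j^\pm,\bar j),\\<0&\text{otherwise.}\end{cases} \tag{8}$$

**Lemma 4.2.** *The function $\vartheta^0$ is the unique minimiser of*
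$$\mathcal F_0(\vartheta)=\tfrac12\|\vartheta\|^2+\sum_s\int_0^1\pi_s\cdot\sigma(\vartheta\tilde x^0_s)\,dt .$$

*Proof.* The rows decouple. By (6) and the sublinearity of $\sigma$, for each $i$ we have
$$\sum_s\pi_{s,i}\sigma(v\cdot\tilde x_s^0)\ge-\sum_\iota\sigma(v\cdot f^\iota),\qquad v\in\mathbb R^{d+1}.$$
Here the family $(f^\iota)$ consists of $f_j$ alone if $i=j\le k$, and of the two vectors $\frac12\tilde x^0_{a_j^\pm}$ if $i=\bar j$. In both cases $\sum_\iota f^\iota=f_i$, and $f^\iota\cdot G(t,t')f^{\iota'}>0$ for all $\iota,\iota',t,t'$.

Given $\vartheta_i$, let $F(t)$ be the sum of those $f^\iota$ for which $\vartheta_i(t)\cdot f^\iota>0$. The contribution of row $i$ to $\mathcal F_0$ is at least
$$\tfrac12\|\vartheta_i\|^2-\int F\cdot\vartheta_i=\tfrac12\|\vartheta_i-GF\|^2-\tfrac12\int F\cdot GF\ \ge\ -\tfrac12\int f_i\cdot Gf_i .$$
Equality forces $F=f_i$ almost everywhere and $\vartheta_i=Gf_i$. By (6) and (8), $\vartheta_i^0$ attains the bound. ∎

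### 4.3 Uniqueness of Minimisers and the Choice of Labels

We displace one input. Let $x^\varepsilon_{q_0}=x^0_{q_0}-\varepsilon^{9/4}\nu_1$, and let $x_s^\varepsilon=x_s^0$ for all other samples. Fix a constant $C_\Lambda$, to be chosen in Lemma 4.4. We call problem (1) *admissible* if:

- $|x_s-x_s^\varepsilon|<\sqrt\varepsilon$ for the balancing samples, and $|x_s-x_s^\varepsilon|<\varepsilon^4$ for all others;
- $\Lambda\ge0$ is of class $C^2$, its $C^2$ norm on the unit ball about $\mathbf x^0$ is less than $C_\Lambda$, and $|\nabla\Lambda(\mathbf x^0)-\boldsymbol\pi|<\sqrt\varepsilon$.

All asymptotic estimates below are uniform over admissible problems.

Choose $c_*>0$ so small that the following holds for small $\varepsilon$. For every $\theta$ in the ball $\mathcal B=\{\theta:\|\theta/\varepsilon-\vartheta^0\|\le c_*\}$ and every pair $(s,i)$ which is not a contact, $z_{s,i}$ has the strict sign given in (8).

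**Lemma 4.3.** *For small $\varepsilon$, an admissible problem has a unique minimiser $\theta$, and $\theta$ is the only extremal in $\mathcal B$. It satisfies*
$$\|\theta/\varepsilon-\vartheta^0\|=o(1),\qquad X_s=x_s+O(\varepsilon),\qquad p_s=\pi_s+o(1),$$
*and*
$$\mathcal F(\hat\theta)-\mathcal F(\theta)\ge\tfrac14\|\hat\theta-\theta\|^2\qquad\text{for all }\hat\theta\in\mathcal B. \tag{9}$$

*Proof.* Minimisers exist by (F1). Comparison with $\theta=0$ gives $\frac12\|\theta\|^2\le\varepsilon(\Lambda(\mathbf x)-\Lambda(\mathbf X(1)))$. This yields first $\|\theta\|=O(\sqrt\varepsilon)$, and then $\|\theta\|=O(\varepsilon)$ by (F1). Uniformly for $\vartheta$ in bounded sets,
$$\varepsilon^{-2}\big(\mathcal F(\varepsilon\vartheta)-\mathcal F(0)\big)\to\mathcal F_0(\vartheta).$$
Lemma 4.2 and (F2) give $\theta/\varepsilon\to\vartheta^0$. Hence all minimisers are extremals in $\mathcal B$.

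Now let $\theta$ be any extremal in $\mathcal B$. The estimates for $X_s$ and $p_s$ follow from (F1) and (2). Let $\hat\theta\in\mathcal B$, and write $\Delta$ for the difference between quantities belonging to $\hat\theta$ and to $\theta$. We claim that
$$p_{s,i}\,\Delta\sigma(z_{s,i})\ge\mu_{s,i}\,\Delta z_{s,i}.$$
At contacts this holds because $p_{s,i}>0$ and $\sigma$ is convex. At the other pairs it is an equality, since the signs agree.

Using $\Delta z_s=\Delta\theta\,\tilde X_s+K\Delta X_s+\Delta K\Delta X_s$ and the equation for $p_s$, we obtain
$$\frac d{dt}(p_s\cdot\Delta X_s)\ge\mu_s\cdot(\Delta\theta\,\tilde X_s+\Delta K\Delta X_s).$$
Integrate this inequality, expand $\Lambda$ to first order, and use (2). The terms linear in $\Delta\theta$ cancel, leaving
$$\mathcal F(\hat\theta)-\mathcal F(\theta)\ge(\tfrac12-C\varepsilon)\|\Delta\theta\|^2 .$$
This proves (9). It also shows that $\mathcal B$ contains at most one extremal. ∎

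We call an admissible problem *tuned* if its minimiser satisfies $|\mathbf p(1)-\boldsymbol\pi|<\varepsilon^2$.

**Lemma 4.4.** *For a suitable $C_\Lambda$ and every sufficiently small $\varepsilon$, there is a nonempty open set of pairs $(\mathbf x,\mathbf y)$ for which problem (1) with $\Lambda=\Lambda_{\mathbf y}$ is tuned.*

*Proof.* Put
$$W_*=(Q/2\alpha_3)^{1/2},\qquad r_s=\tfrac12W_*^{-1}\pi_s,\qquad \bar c=-\alpha_4^{-1}\sum_sr_s .$$
Suppose that $\mathbf X$ satisfies $\sum_s\pi_sX_s^\top=-Q$, and define
$$y_s=W_*X_s+\bar c-r_s. \tag{10}$$
Then $\sum_sr_sX_s^\top+\alpha_3W_*=0$ and $\sum_sr_s+\alpha_4\bar c=0$. These are the normal equations of the ridge regression. Hence $(W_*,\bar c)$ is optimal and $\nabla\Lambda_{\mathbf y}(\mathbf X)=\boldsymbol\pi$.

Let $\Lambda^{\rm lin}\ge0$ be smooth, with gradient $\boldsymbol\pi$ on the unit ball about $\mathbf x^0$. Choose $C_\Lambda$ larger than the $C^2$ norms on that ball of $\Lambda^{\rm lin}$ and of all the $\Lambda_{\mathbf y}$ obtained from (10) with $\mathbf X$ in the ball. Let $\theta$ be the minimiser for $\Lambda^{\rm lin}$ with inputs $\mathbf x^\varepsilon$. It has $\mathbf p(1)=\boldsymbol\pi$.

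By (7), $\sum_s\pi_sX_s(1)^\top=-Q+O(\varepsilon)$. Since $\pi_{B_i}=e_i$, we can remove the error by moving the balancing inputs by $O(\varepsilon)$, keeping $\theta$ fixed. All neurons remain inactive on these samples. Hence their states are constant in time, $\mu_{B_i}=0$, and (2) is unaffected.

Define $\mathbf y$ by (10) from the resulting $\mathbf X(1)$. The problem with $\Lambda_{\mathbf y}$ and the new inputs is admissible, and $\theta\in\mathcal B$ is an extremal of it. By Lemma 4.3, $\theta$ is its minimiser, so the problem is tuned.

For fixed $\varepsilon$ the minimiser depends continuously on $(\mathbf x,\mathbf y)$, by (F2). Thus all nearby pairs give tuned problems. ∎

The set $\mathcal U$ will consist of the corresponding training sets $(\mathbf x,\sqrt\varepsilon\,\mathbf y)$, for one small $\varepsilon$. From now on, $\theta$ is the minimiser of a tuned problem. By (3), $\theta=O(\varepsilon)$ in $W^{2,\infty}$.

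### 4.4 Sliding of the Anchors

**Lemma 4.5.** *There is a constant $C$ such that the following holds with $t_\varepsilon=C\varepsilon$ and $I=(t_\varepsilon,1-t_\varepsilon)$. For $j\le k$ and $s\in\mathcal A_j$, we have $z_{s,j}=0$ on $I$ and $z_{s,j}=O(\varepsilon^3)$ on $[0,1]$. Moreover,*
$$\mu_{a_j^+,j}-\mu_{a_j^-,j}=-2d(\mu_{q_j,j}-1)+o(1)\qquad\text{a.e. on }I. \tag{11}$$

*Proof.* Write (5) as $\tilde x^0_{q_j}=\sum_{s\in\mathcal A_j}\lambda_s\tilde x_s^0$. Then $|\lambda_s|\le d$ and $\lambda_{a_j^\pm}=\pm d$. For $s\in\mathcal A_j$ put
$$Z_s=z_{s,j},\qquad\beta_s=\mu_{s,j}-M_{s,j}+\lambda_s(\mu_{q_j,j}-1).$$
We have $|\mu_{q_j,j}-1|\le1+o(1)$ and $M_{s,j}\ge2d$. Also, $\mu_{s,j}=2M_{s,j}+o(1)$ where $Z_s>0$, and $\mu_{s,j}=0$ where $Z_s<0$. Hence $Z_s\beta_s\ge|Z_s|$.

Only the contacts of neuron $j$ and the sample $g_j$ contribute to row $j$ of (3). By (6),
$$\varepsilon^{-1}\mathsf A\ddot\theta_j=\sum_{s\in\mathcal A_j}\beta_s\tilde x^0_s-f_j+o(1).$$
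We have $\ddot Z_s=\ddot\theta_j\cdot\tilde X_s+O(\varepsilon^2)$, because $\dot X_s$ and $\ddot X_s$ are $O(\varepsilon)$. Moreover $\tilde x_s^0\cdot\mathsf A^{-1}f_j=0$. Therefore
$$\varepsilon^{-1}\ddot Z=\Xi\beta+o(1), \tag{12}$$
where $\Xi=(\tilde x^0_s\cdot\mathsf A^{-1}\tilde x^0_{s'})_{s,s'\in\mathcal A_j}$ is positive definite.

Let $Y=\varepsilon^{-1}|\Xi^{-1/2}Z|$. Then $Y=o(1)$ by (8). Almost everywhere on $\{Y>0\}$,
$$\ddot Y\ge\frac{Z\cdot\Xi^{-1}\ddot Z}{\varepsilon^2Y}\ge c .$$
Consequently each component of $\{Y>0\}$ has length $o(1)$ and contains $0$ or $1$.

We next estimate $\dot Y$ at the endpoints. By (3), $\dot Z(1)=O(\varepsilon^2)$ and
$$\dot Z_s(0)=\tau_1Z_s(0)+(\tau_2-\tau_1)b_j(0)+O(\varepsilon^2).$$
The origin is an affine combination of the reference anchors, and $\theta_j\cdot\tilde x_s^0=Z_s+O(\varepsilon^2)$. Hence $|b_j|\le C(|Z|+\varepsilon^2)$. It follows that $|\dot Y|\le C(Y+\varepsilon)$ at any endpoint of $[0,1]$ where $Y>0$.

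Suppose that $[0,\ell)$ is a component of $\{Y>0\}$. Convexity gives $Y(0)\le\ell|\dot Y(0)|$ and $c\ell\le|\dot Y(0)|$. Since $\ell=o(1)$, we deduce that $|\dot Y(0)|=O(\varepsilon)$. Hence $\ell=O(\varepsilon)$, and $Y=O(\varepsilon^2)$ on this component. The same argument applies at $t=1$. This proves the claims about $z_{s,j}$.

On $I$, equation (12) now gives $\beta=o(1)$, and (11) follows. ∎

### 4.5 Reduction to a Chain of Scalar Problems

For $w=(w_0,\dots,w_3)$ let
$$\rho(w)=(w_0^6+w_1^8+w_2^{12}+w_3^{24})^{1/24}.$$

**Definition 4.6.** Fix $C_0\ge1$ and $\kappa\in(0,1]$. A function $D$ on an open interval $J\subset[0,1]$ is a *Fuller function with forcing* $E\ge0$ if there are Lipschitz functions $w_0=D,w_1,w_2,w_3$ on $J$ with $\rho(w)\le1$ such that, almost everywhere,
$$|\dot w_m-w_{m+1}|\le\kappa(|D|+E^3)\quad(m=0,1,2),\qquad|\dot w_3|\le C_0,\qquad D\dot w_3\le-|D|/C_0 .$$

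The model is $D^{(4)}=-\operatorname{sign}D$. For this equation, finite-time extinction through oscillation is classical [2, 5, 18], and energy methods for higher order equations of this kind go back at least to [7]. We need the following perturbed version, which is proved in Appendix A.

**Lemma 4.7.** *Given $C_0$, there are positive constants $\kappa$, $C_1$, $c_1\le\frac12$ and $\lambda_0<1$ with the following properties. Let $D$ be a Fuller function on $J$ with forcing $E$.*

*(a) If $|D|\le A^4$ on $J$, then $|D|\le(C_1E)^4$ at all points of $J$ whose distance from $\partial J$ exceeds $C_1A$.*

*(b) Let $E=0$. The set $R$ of non-isolated zeros of $D$ is a relatively closed interval in $J$, possibly empty or a single point. Suppose that $R\neq\emptyset$, let $t\in J\setminus R$, and put $\delta=\operatorname{dist}(t,R)$. Then:*

1. *$|D(t)|\le(C_1\delta)^4$.*
2. *$D$ has a zero, on the same side of $R$ as $t$, whose distance from $R$ lies in $[\lambda_0\delta,\delta]$.*
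3. *If $D(t)=0$, then $D$ changes sign at $t$, and $|D(t')|\ge c_1\delta^3|t'-t|$ for all $t'\in J\cap J_{c_1\delta}(t)$.*

By (4) and Lemma 4.3, the entry $K_{j\bar j}$ is negative and of order $\varepsilon$. We set $D_0=0$ and
$$D_j=\frac{z_{q_j,j}}{\varepsilon^2d\,|K_{j\bar j}|},\qquad j=1,\dots,k.$$
Thus $D_j$ has the sign of the probe's pre-activation.

**Proposition 4.8.** *There is a constant $C_0$ such that the following hold for small $\varepsilon$, with $\kappa$ as in Lemma 4.7.*

- **(P1)** *On every open interval $J\subset I$, $D_j$ is a Fuller function with forcing $\sup_J|D_{j-1}|^{1/3}$.*
- **(P2)** *If each of $D_1,\dots,D_{j-1}$ is either everywhere positive or nowhere positive on $J$, then $D_j$ is a Fuller function on $J$ with forcing $0$.*
- **(P3)** *On $I$ we have $D_1=O(\varepsilon^{1/8})$, and $D_j=O(\varepsilon^{1/2})$ for $j\ge2$. Moreover, $D_1(t_\varepsilon)\ge c\varepsilon^{1/4}$.*
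- **(P4)** *Each $D_j$ belongs to $C^{1,1}(I)$. If $j\geq 2$, $D_{j-1}(t)=0$ and $J_h(t)\subset I$, then*
$$h^2|\dot D_{j-1}(t)|\le C_\varepsilon\Big(\sup_{J_h(t)}|D_j|+h^3\Big).$$

*Proof.* We abbreviate the sample names $a_j^\pm$ to $\pm$. Put $\xi_0=0$, $e_0=0$ and
$$\xi_j(t)=\int_0^t\sigma(z_{q_j,j}),\qquad\eta_\pm(t)=\int_0^tz_{\pm,\bar j},\qquad\eta=\eta_+-\eta_- .$$
By (8) and Lemma 4.5, the sample $q_j$ is displaced by $\xi_je_j$, the samples $a_j^\pm$ by $\eta_\pm e_{\bar j}$, and the samples $o_{j,i}$ not at all. Each statement holds up to a term which is $O(\varepsilon^4)$ on $[0,1]$ and constant on $I$.

*Step 1: the motion of the anchors.* Row $\bar j$ of (3) and the adjoint equation read
$$\mathsf A\ddot\theta_{\bar j}=\varepsilon\big(p_{+,\bar j}\tilde X_++p_{-,\bar j}\tilde X_-\big),\qquad\dot p_{\pm,\bar j}=-K_{\bar j\bar j}\,p_{\pm,\bar j}-K_{j\bar j}\,\mu_{\pm,j}. \tag{13}$$
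Hence $\theta_{\bar j}=O(\varepsilon)$ in $W^{3,\infty}$. Since $\dot\eta_\pm=\theta_{\bar j}\cdot\tilde X_\pm$, it follows that $\eta_\pm=O(\varepsilon)$ in $W^{4,\infty}(I)$.

Let $v=x^0_+-x^0_-$ and $u=K_{\bar j}\cdot v$. The vector $v$ is orthogonal to $e_j$, $e_{\bar j}$ and $\nu_{\bar j}$. Hence $X_\pm\cdot v$ is constant in time and equals $\pm\frac12|v|^2+O(\varepsilon^4)$. Because the problem is tuned, $p_{+,\bar j}-p_{-,\bar j}$ is $O(\varepsilon^2)$ at $t=1$, and so it is $O(\varepsilon)$ everywhere. From (3) and (13) we obtain
$$u^{(3)}=\frac{\varepsilon|v|^2}{4\alpha_1}|K_{j\bar j}|\,(\mu_{+,j}-\mu_{-,j})+O(\varepsilon^3),$$
$$\ddot u(1)=O(\varepsilon^3),\qquad\dot u(1)=0,\qquad\dot u(0)=\tau_1u(0). \tag{14}$$
In particular $u=O(\varepsilon^2)$ in $W^{3,\infty}([0,1])$.

By (11), there is a constant $C_j'>0$ such that
$$\varepsilon^{-2}u^{(3)}=-C_j'\varphi_1\operatorname{sign}D_j+o(1)\qquad\text{a.e. on }I\cap\{D_j\ne0\}. \tag{15}$$
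Next, $\dot\eta=K_{\bar j}\cdot(X_+-X_-)=u+K_{\bar j\bar j}\eta+K_{\bar j}\cdot\zeta'$, where $\zeta'=O(\varepsilon^4)$ is constant on $I$. With $U(t)=\int_0^tu$, this gives
$$\eta-U=O(\varepsilon^3)\qquad\text{in }L^\infty([0,1])\text{ and in }W^{4,\infty}(I). \tag{16}$$

*Step 2: a formula for $D_j$.* By (5), on $[0,1]$ we have
$$z_{q_j,j}-z_{q_{j-1},j}-d(z_{+,j}-z_{-,j})=K_j\cdot\big(\xi_je_j-\xi_{j-1}e_{j-1}-d\eta\,e_{\bar j}+\zeta\big). \tag{17}$$
Here $\zeta$ is constant on $I$. It equals $\varepsilon^{9/4}\nu_1+O(\varepsilon^4)$ if $j=1$, and it is $O(\varepsilon^4)$ if $j\ge2$. Lemma 4.5, Grönwall's inequality and induction on $j$ give $\xi_j=O(\varepsilon^3)$.

On $I$ the left-hand side of (17) is $z_{q_j,j}$. The vector $N=K_j/(d|K_{j\bar j}|)$ is then the normal to the hyperplane through the $d$ anchors, normalised by $N_{\bar j}=-1/d$. It is therefore a function of their positions:
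$$N=\mathcal N(\eta_+,\eta_-,\xi_{j-1}).$$
The anchors are uniformly affinely independent. Hence $\mathcal N$ is smooth near the origin, with bounds on its derivatives that are uniform in $\varepsilon$. Moreover, $N$ tends to a positive multiple of $\nu_j$. Thus, on $\bar I$,
$$\varepsilon^2D_j(t)=\Phi\big(t,\xi_{j-1}(t),\xi_j(t)\big),$$
$$\Phi(t,\xi^-,\xi)=\eta(t)+\mathcal N\big(\eta_+(t),\eta_-(t),\xi^-\big)\cdot(\xi e_j-\xi^-e_{j-1}+\zeta). \tag{18}$$

*Step 3: proof of (P3).* Let $\varepsilon_1=\varepsilon^{9/4}$, and $\varepsilon_j=\varepsilon^3$ for $j\ge2$. By (16) and (18), $\varepsilon^2D_j=U+O(\varepsilon_j)$ on $I$. By (15), $D_ju^{(3)}\le0$ there, so $Uu^{(3)}\le C\varepsilon^2\varepsilon_j$ on $I$. The integral of $|Uu^{(3)}|$ over $[0,1]\setminus I$ is $O(\varepsilon^5)$. Integrating by parts and using (14), we find
$$\tau_1u(0)^2+\int_0^1\dot u^2=\int_0^1Uu^{(3)}-U(1)\ddot u(1)\le C\varepsilon^2\varepsilon_j .$$
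Hence $u=O(\varepsilon\sqrt{\varepsilon_j})$, which gives the upper bounds in (P3). For $j=1$, both $\eta(t_\varepsilon)$ and $\xi_1(t_\varepsilon)$ are $O(\varepsilon^3)$, while $N\cdot\zeta\ge c\varepsilon^{9/4}$. This gives the lower bound.

Interpolating between $u=o(\varepsilon^2)$ and $u^{(3)}=O(\varepsilon^2)$ shows that $u=o(\varepsilon^2)$ in $C^2$. By (16),
$$\eta^{(m)}=o(\varepsilon^2)\quad(0\le m\le3),\qquad\eta^{(4)}=u^{(3)}+o(\varepsilon^2)\qquad\text{on }I. \tag{19}$$

*Step 4: proof of (P1).* Define
$$w_m(t)=\varepsilon^{-2}(\partial_t^m\Phi)\big(t,\xi_{j-1}(t),\xi_j(t)\big),\qquad 0\le m\le4 .$$
The last factor in (18) is $o(\varepsilon^2)$, so $w_m=\varepsilon^{-2}\eta^{(m)}+o(1)$. We have $\varepsilon^{-2}\dot\xi_j=d|K_{j\bar j}|\sigma(D_j)$, and likewise for $j-1$. The chain rule therefore gives
$$|\dot w_m-w_{m+1}|\le C\varepsilon\big(|D_j|+|D_{j-1}|\big),\qquad0\le m\le3. \tag{20}$$
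Now (15), (19) and (20) verify Definition 4.6. The constant $C_0$ can be chosen independently of $\varepsilon$, and we then require $C\varepsilon\le\kappa$.

*Step 5: proof of (P2).* We show by induction on $l<j$ that $\xi_l=O(\varepsilon^3)$ in $W^{4,\infty}(J)$, uniformly in $J$. This is trivial for $l=0$. It is also immediate if $D_l\le0$ on $J$, since $\xi_l$ is then constant.

Suppose that $D_l>0$ on $J$ and that the claim holds for $l-1$. The positions of the anchors of neuron $l$ are then bounded in $W^{4,\infty}(J)$. Differentiating $z_{s,l}=0$ twice, and multiplying (3) by $\theta_l/\varepsilon$, we obtain
$$\ddot\theta_l\cdot\tilde X_s=-2\dot K_l\cdot\dot X_s-K_l\cdot\ddot X_s\quad(s\in\mathcal A_l),\qquad\ddot\theta_l\cdot\frac{\mathsf A\theta_l}\varepsilon=\sum_sp_{s,l}\,\sigma(z_{s,l}).$$
These are $d+1$ linear equations for $\ddot\theta_l$. Their coefficient vectors are bounded in $W^{1,\infty}(J)$. They are also uniformly independent, since they converge to the $\tilde x_s^0$ and to a positive multiple of $(\nu_l,0)$. The right-hand sides are $O(\varepsilon)$ in $W^{1,\infty}(J)$. Hence $\theta_l=O(\varepsilon)$ in $W^{3,\infty}(J)$.

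On $J$, the derivative $\dot\xi_l$ equals the right-hand side of (17) for neuron $l$. Differentiating this identity three times completes the induction.

We can now include $\xi_{j-1}$ in the explicit time dependence. Let $\hat\Phi(t,\xi)=\Phi(t,\xi_{j-1}(t),\xi)$ and $\hat w_m=\varepsilon^{-2}(\partial_t^m\hat\Phi)(t,\xi_j(t))$. As before, $\hat w_m=\varepsilon^{-2}\eta^{(m)}+o(1)$ for $m\le4$. Inequality (20) holds for $\hat w$ without the term $|D_{j-1}|$. This proves (P2).

*Step 6: proof of (P4).* Differentiating (18) gives
$$\dot D_j=w_1+\gamma_0\,\sigma(D_j)+\gamma_1\,\sigma(D_{j-1}) \tag{21}$$
with Lipschitz coefficients $\gamma_0,\gamma_1$. Hence $D_j\in C^{1,1}(I)$. For $j\ge2$ we have $\partial_{\xi^-}\Phi=-N_{j-1}+o(1)$, so $|\gamma_1|\ge c\varepsilon$ by (4).

In the rest of this step, implicit constants may depend on $\varepsilon$. Let $\Theta=\sup_{J_h(t)}|D_j|$. By (20) and the Lipschitz continuity of $w_2$, the function $w_1$ differs from an affine function by $O(h^2+\Theta)$ on $J_h(t)$. For $|\tau|<1$, the last term of (21), evaluated at $t+h\tau$, equals
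$$\gamma_1(t)\,\sigma\big(h\tau\dot D_{j-1}(t)\big)+O(h^2).$$
Fix an even function $\psi\in C_c^\infty(-1,1)$ with $\int\psi=0$ and $\int\sigma(\tau)\psi(\tau)\,d\tau=1$. It annihilates affine functions. Evaluate (21) at $t+h\tau$ and integrate against $\psi$. After an integration by parts, the left-hand side is $O(\Theta/h)$. We obtain $h|\dot D_{j-1}(t)|\le C_\varepsilon(\Theta/h+h^2)$, which is (P4). ∎

### 4.6 Proof of Iterated Chattering

The first lemma shows that a disturbance becomes much smaller as it passes along the chain. Put $\kappa_1=1/(2kC_1)$.

**Lemma 4.9.** *Let $J_r(t)\subset I$. Suppose that, on this interval, $|D_j|\le A^4$ and $|D_l|\le(\kappa_1r)^4$ for all $l>j$. Then $|D_l|^{1/4}\le CA^{4/3}$ on $J_{r/2}(t)$ for all $l>j$.*

*Proof.* Apply (P1) and Lemma 4.7(a) successively to $l=j+1,\dots,k$. Each application reduces the radius by $r/(2k)$. The first forcing is at most $A^{4/3}$. Each later forcing is at most $\sup|D_{l-1}|^{1/4}$, because $|D_{l-1}|\le1$. ∎

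Let $r_0>0$ be a small constant, independent of $\varepsilon$, which is fixed in the proof of Lemma 4.10. A *$j$-site* is an interval $J_r(t_0)\subset I$ with $0<r\le r_0$ such that:

- none of $D_1,\dots,D_{j-1}$ has a zero in it;
- $t_0$ is a non-isolated zero of $D_j$, and one of the two open halves, called the *free half*, contains no non-isolated zero of $D_j$;
- $|D_l|\le(\kappa_1r)^4$ on it for all $l>j$.

By (P2), Lemma 4.7(b) applies to $D_j$ on a $j$-site. We can therefore select zeros $t_1,t_2,\dots$ of $D_j$ in the free half whose distances $\delta_i=|t_i-t_0|$ satisfy
$$\lambda_0(\lambda_0/4)^ir\le\delta_i\le(\lambda_0/4)^ir. \tag{22}$$
We call them the *marked zeros* of the site. The function $D_j$ changes sign at each of them, with nonzero derivative. The intervals $J_{\delta_i/2}(t_i)$ are pairwise disjoint and lie in the free half.

**Lemma 4.10.** *Let $j<k$, and let $t_*$ be a marked zero of a $j$-site, at distance $\delta$ from its centre. Then $J_{\delta/2}(t_*)$ contains a $(j+1)$-site of radius at least $c_\varepsilon\delta^{9/4}$.*

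*Proof.* Let the site be $J_r(t_0)$. Lemma 4.7(b) gives $|D_j(t)|\le(C_1|t-t_0|)^4$ on it. By Lemma 4.9, for $l>j$,
$$|D_l|^{1/4}\le Cr^{4/3}\le\kappa_1r/2\qquad\text{on }J_{r/2}(t_0),$$
provided $r_0$ is small. We can therefore repeat the argument with the radii $r/2,r/4,\dots$. This gives
$$|D_l(t)|^{1/4}\le C|t-t_0|^{4/3}\qquad\text{for }t\in J_{r/2}(t_0),\ l>j. \tag{23}$$

By Lemma 4.7(b), $t_*$ is the only zero of $D_1\cdots D_j$ in $J_{c_1\delta}(t_*)$. By (P2), $D_{j+1}$ is a Fuller function with forcing $0$ on each half of this interval. By (23) and Lemma 4.7(a), it vanishes on each half, except within distance $C\delta^{4/3}$ of the endpoints of that half. For small $r_0$, this distance is less than $c_1\delta/8$.

Let $R^\pm$ be the intervals of non-isolated zeros of $D_{j+1}$ in the two halves. Put
$$r'=\max_\pm\operatorname{dist}(t_*,R^\pm)\le C\delta^{4/3}.$$
Since $t_*\pm c_1\delta/2\in R^\pm$, Lemma 4.7(b) gives
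$$|D_{j+1}|\le(C_1r')^4\qquad\text{on }J_{c_1\delta/2}(t_*). \tag{24}$$

On the other hand, $|\dot D_j(t_*)|\ge c_1\delta^3$. Apply (P4) with $h$ equal to a small, $\varepsilon$-dependent multiple of $\delta^3$. It shows that the supremum of $|D_{j+1}|$ on the interval in (24) is at least $c_\varepsilon\delta^9$. Hence $r'\ge c_\varepsilon\delta^{9/4}>0$.

By (23) and (24), for small $r_0$ we may apply Lemma 4.9 on $J_{c_1\delta/2}(t_*)$, with $j+1$ in place of $j$. It gives
$$|D_l|^{1/4}\le C(r')^{4/3}\le\kappa_1r'\qquad\text{on }J_{c_1\delta/4}(t_*),\quad l>j+1 .$$
Choose the sign for which $\operatorname{dist}(t_*,R^\pm)=r'$. Then $J_{r'}(t_*\pm r')$ is a $(j+1)$-site, whose free half is the one adjacent to $t_*$. ∎

*Proof of Theorem 2.2.* We first find a $1$-site. By (P2), $D_1$ is a Fuller function with forcing $0$ on $I$. By (P3) and Lemma 4.7(a), it vanishes except within distance $o(1)$ of $\partial I$.

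Let $t_0$ be its leftmost non-isolated zero, and let $r=t_0-t_\varepsilon$. Then $r=o(1)$. By (P3) and Lemma 4.7(b),
$$(C_1r)^4\ge D_1(t_\varepsilon)\ge c\varepsilon^{1/4}.$$
Since $D_l=O(\varepsilon^{1/2})$ for $l\ge2$, the interval $J_r(t_0)$ is a $1$-site when $\varepsilon$ is small. Fix such an $\varepsilon$, and define $\mathcal U$ as in Section 4.3. Part 1 of the theorem follows from Lemma 4.3 and Section 3.2.

*Lower bound on the order.* Let $Z_j$ be the set of switching times in $I$ of neuron $j$ on sample $q_j$. Let $T_j\subset Z_j$ be the set of all marked zeros of $j$-sites. The centre of every $j$-site belongs to $T_j^{(1)}$. By Lemma 4.10, the centre of an $i$-site with $i<k$ is an accumulation point of centres of $(i+1)$-sites. By downward induction on $i\le j$, the centre of every $i$-site belongs to $T_j^{(j-i+1)}$. Hence
$$t_0\in T_j^{(j)}\subset Z_j^{(j)},\qquad j=1,\dots,k. \tag{25}$$

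*Upper bound on the order.* Let $Y_j=Z_1\cup\dots\cup Z_j$ and $Y_0=\emptyset$. Property (P2) applies to $D_j$ on each component of $I\setminus Y_{j-1}$. Within such a component, $Z_j$ can accumulate only at the endpoints of the interval of non-isolated zeros. So $Y_j^{(1)}$ has at most two points in each component. It follows that $Y_j^{(2)}\subset Y_{j-1}^{(1)}$, and by induction $Y_j^{(j+1)}=\emptyset$. Together with (25), this proves part 2.

*Loss of smoothness.* Let $t_*\in T_{k-1}$. On $I$ we have $X_{q_{k-1}}=\bar x+\xi_{k-1}e_{k-1}$ for a constant vector $\bar x$, and $z_{q_{k-1},k}=0$. Hence
$$\xi_{k-1}=-\frac{K_k\cdot\bar x+b_k}{K_{k,k-1}},$$
where the denominator is nonzero by (4). If $\theta$ were twice differentiable at $t_*$, then so would be $\xi_{k-1}$. But $\dot\xi_{k-1}=\sigma(z_{q_{k-1},k-1})$ has a corner at $t_*$, because $t_*$ is a simple zero of $z_{q_{k-1},k-1}$. Thus $\theta$ is not twice differentiable at any point of $T_{k-1}$, and (25) gives part 3. ∎

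### 4.7 Switching in Finite Layer Networks

*Proof of Corollary 2.4.* In this proof, constants may depend on the fixed training set.

Let $\theta'$ range over a bounded subset of $H^1$, and consider the network with weights $\theta'(l/n)$. We have
$$\sum_{l=0}^{n-1}\int_{l/n}^{(l+1)/n}|\theta'(t)-\theta'(l/n)|\,dt\le\frac{\|\dot\theta'\|_{L^1}}n .$$
By the discrete Grönwall inequality, its states differ by at most $C/n$ from the corresponding continuum states at the times $l/n$.

Take a minimiser of $\mathcal E_n$. Let $\hat\theta_n$ be the piecewise linear interpolant of its weights at the times $l/n$, extended as a constant on $[1-1/n,1]$. Then $\frac12\|\hat\theta_n\|^2=\alpha_1R_n^{(1)}+\alpha_2R_n^{(2)}$, and this is bounded in $n$. Conversely, sampling the continuum minimiser $\theta$ does not increase the penalty, by the Cauchy–Schwarz inequality. Consequently
$$\mathcal F(\hat\theta_n)\le\min\mathcal E_n+C/n\le\mathcal F(\theta)+C/n.$$
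By (F2), $\hat\theta_n\in\mathcal B$ for large $n$, whichever minimisers are chosen. Then (9) gives $\|\hat\theta_n-\theta\|\le Cn^{-1/2}$, and hence
$$\big|K^{(n)}_lX^{(n)}_{s,l}+b^{(n)}_l-z_s(l/n)\big|\le Cn^{-1/2}. \tag{26}$$

Let $M\ge1$ be an integer. Start from the $1$-site found above, take its first $M$ marked zeros, and apply Lemma 4.10 to each. Repeat this in every resulting site. We obtain $M^k$ marked zeros $t_*$ of $k$-sites, whose intervals $J_{\delta/2}(t_*)$ are pairwise disjoint. By (22) and Lemma 4.10, each of them has $\delta\ge e^{-CM}$.

By Lemma 4.7(b), $z_{q_k,k}$ has opposite signs on the two intervals given by $c_1\delta/2<|t-t_*|<c_1\delta$, and its modulus there is at least $c\delta^4$. Take $M=\lfloor c'\log n\rfloor$, with $c'>0$ so small that $\delta^4\ge n^{-1/4}$ for all these zeros. For large $n$, each of the intervals contains a grid point. By (26), the discrete pre-activation has the same strict sign there as $z_{q_k,k}$. This gives at least $M^k$ sign changes. ∎

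## 5 Discussion and Conclusions

For Lipschitz activations and locally Lipschitz losses, the $H^1$ penalty of [16] produces optimal weights of class $C^{1,1}$. For ReLU it does not ensure piecewise $C^2$ weights or a finite activation pattern. The failure occurs at unique global minimisers, for every choice of positive regularisation parameters, and it survives small perturbations of the data. An analysis of optimal ReLU networks which assumes finitely many switching times therefore cannot cover almost all training sets.

Our open sets are small, and so are the labels and the oscillations. We make no claim about how often chattering occurs for natural data, or about its effect on prediction error.

Three questions remain open.

1. Is the order of the switching set finite for every training set? If it is bounded in terms of the width alone, Theorem 2.2 shows that the bound grows at least linearly.
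2. Can the number of sign changes in optimal $n$-layer networks grow like a power of $n$ on an open set of data?
3. Does $(\ddot K,\ddot b)$ always have bounded variation for ReLU? Our argument produces infinitely many singularities, but does not show infinite variation.

## References

1. V. Barbu. *Optimal Control of Variational Inequalities.* Pitman, 1984.
2. L. D. Berkovitz and H. Pollard. A non-classical variational problem arising from an optimal filter problem. *Arch. Rational Mech. Anal.* 26, 1967.
3. F. Boarotto and M. Sigalotti. Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 36:327–346, 2019.
4. W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.* 5, 2017.
5. A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control* 15, 1963.
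6. M. Hintermüller, M. Hinze and D. Korolev. Layerwise goal-oriented adaptivity for neural ODEs: an optimal control perspective. arXiv:2601.07397, 2026.
7. F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* 9, 1984.
8. E. Haber and L. Ruthotto. Stable architectures for deep neural networks. *Inverse Problems* 34, 2017.
9. K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.
10. R. Hildebrand, L. Lokutsievskiy and M. Zelikin. Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side. arXiv:1506.02320, 2015.
11. N. Isobe and M. Okumura. Variational formulations of ODE-Net as a mean-field optimal control problem and existence results. arXiv:2303.05924, 2023.
12. I. Kupka. The ubiquity of Fuller's phenomenon. In *Nonlinear Controllability and Optimal Control.* Dekker, 1990.
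13. P. Marion, Y.-H. Wu, M. E. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213, 2023.
14. J. P. McDanell and W. F. Powers. Necessary conditions for joining optimal singular and nonsingular subarcs. *SIAM J. Control* 9, 1971.
15. H. J. Sussmann. A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* 2, 1986.
16. M. Thorpe and Y. van Gennip. Deep limits of residual neural networks. *Res. Math. Sci.* 10, 2023. arXiv:1810.11741.
17. L. Q. Thuan and M. K. Camlibel. Continuous piecewise affine dynamical systems do not exhibit Zeno behavior. *IEEE Trans. Automat. Control* 56, 2011.
18. M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control.* Birkhäuser, 1994.

## A Fuller Functions

We prove Lemma 4.7. Constants depend only on $C_0$, and $\kappa$ will be reduced finitely many times. Write $\rho(t)=\rho(w(t))$ and $r_m=\dot w_m-w_{m+1}$ for $m=0,1,2$. Note that $|w_m|\le\rho^{4-m}$ for every $m$, and $|w_m|\ge c\rho^{4-m}$ for at least one $m$.

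**Taylor expansion.** Let $T_t(t')=\sum_{m=0}^3w_m(t)(t'-t)^m/m!$. Differentiating $T_\tau(t')$ with respect to $\tau$ gives
$$D(t')=T_t(t')+\int_t^{t'}\dot w_3(\tau)\frac{(t'-\tau)^3}6\,d\tau+\sum_{m=0}^2\int_t^{t'}r_m(\tau)\frac{(t'-\tau)^m}{m!}\,d\tau . \tag{27}$$
Let $J'\subset J$ be an interval of length $h$ containing $t$. Then $|D-T_t|\le C_0h^4+3\int_{J'}(|D|+E^3)$ on $J'$. By the equivalence of norms on cubic polynomials,
$$\max_m|w_m(t)|h^m\le Ch^{-1}\int_{J'}|T_t| .$$
If $h\le\rho(t)$, the left-hand side is at least $c\rho(t)h^3$. Hence, in all cases,
$$\rho(t)\le C\Big(h+h^{-4}\int_{J'}|D|+h^{-2}E^3\Big). \tag{28}$$

**A Lyapunov function.** On $\{\rho>E\}$ we have $|r_m|\le2\kappa\rho^{3-m}$, and so $|\dot w_m|\le C\rho^{3-m}$ for $m\le3$. By homogeneity, $|\partial\rho/\partial w_m|\le C\rho^{m-3}$. Hence $|\dot\rho|\le C$ on this set. Define
$$H=w_1w_2-w_0w_3,\qquad B=\frac{w_0w_1}{\rho^2}+w_2w_3^3 .$$
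Direct differentiation gives
$$\dot H=w_2^2-w_0\dot w_3+r_1w_2+r_2w_1-r_0w_3. \tag{29}$$
On $\{\rho>E\}$, using Young's inequality for the term $3w_2w_3^2\dot w_3$, we obtain
$$\dot H\ge w_2^2+\frac{|w_0|}{C_0}-6\kappa\rho^4,\qquad\dot B\ge\frac{w_1^2}{\rho^2}+\frac{w_3^4}2-C(|w_0|+w_2^2)-4\kappa\rho^4 .$$
Let $V=H+c'B$, where $c'>0$ is small. For small $\kappa$ we have $\dot V\ge c\rho^4$ and $|V|\le C\rho^5$. Thus $V$ is strictly increasing on each component of $\{\rho>E\}$, and its real fifth root increases at a rate at least $c$.

Together with $|\dot\rho|\le C$, this gives
$$t_2-t_1+\max_{[t_1,t_2]}\rho\le C\big(\rho(t_1)+\rho(t_2)\big) \tag{30}$$
whenever $[t_1,t_2]\subset J$ and $\rho>E$ on $(t_1,t_2)$.

**Proof of (a).** We may assume that $E\le A$ and $0<A<|J|$, since the statement is otherwise trivial for $C_1\ge1$. By (28) with $h=A$, we have $\rho\le CA$ on $J$. By (30), every component of $\{\rho>E\}$ has length at most $CA$.

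Suppose that such a component contains a point farther than $CA$ from $\partial J$. Then both of its endpoints lie in $J$, and $\rho=E$ there. By (30), $\rho\le CE$ on the component. Since $|D|\le\rho^4$, this proves (a).

**Proof of (b).** Let $E=0$. We first prove the assertions with $R=\{\rho=0\}$, and identify this set at the end. By (30), $R$ is a relatively closed interval. Let $t\notin R$, let $t_0$ be the nearest point of $R$, and let $\delta=|t-t_0|$. By (30) and $|\dot\rho|\le C$,
$$c\delta\le\rho(t)\le C\delta. \tag{31}$$
This proves assertion 1.

Let $t_1$ lie between $t_0$ and $t$, with $|t_1-t_0|=\lambda_0\delta$. Suppose that $D>0$ on the closed interval between $t_1$ and $t$. Then $\dot w_3\le-1/C_0$ there. Expanding at $t_1$ by (27) and using (31), we find
$$D(t)\le C\lambda_0\delta^4-\frac{(1-\lambda_0)^4\delta^4}{24C_0}+C\kappa\delta^5 .$$
The right-hand side is negative for small $\lambda_0$ and $\kappa$, which is a contradiction. The case $D<0$ is symmetric. This proves assertion 2.

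Since $E=0$ and $\rho\le1$, equation (29) gives $\dot H\ge|D|/(2C_0)$ for small $\kappa$. Apply (28) on the interval of length $h=c''\delta$ which starts at $t$ and points towards $t_0$. If $c''$ is small, (31) shows that the integral of $|D|$ over this interval is at least $c\delta^5$. As $H(t_0)=0$, it follows that $|H(t)|\ge c\delta^5$.

If $D(t)=0$, then $H(t)=w_1(t)w_2(t)$. Since $|w_2(t)|\le C\delta^2$, we obtain $|w_1(t)|\ge c\delta^3$. For $t'\in J$ with $|t'-t|\le\delta$, formula (27) gives
$$|D(t')-w_1(t)(t'-t)|\le C\delta^2|t'-t|^2+C\kappa\delta^4|t'-t| .$$
Assertion 3 follows when $c_1$ and $\kappa$ are small.

It remains to identify $R$. Every point of $R$ is a non-isolated zero. This is clear if $R$ has positive length, and it follows from assertion 2 if $R$ is a single point. Conversely, suppose that $D(t)=0$ and $\rho(t)>0$. Let $m\in\{1,2,3\}$ be the first index with $w_m(t)\neq0$. As $h\to0$, formula (27) gives first $\sup_{J_{|h|}(t)}|D|=O(|h|^m)$, and then
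$$D(t+h)=w_m(t)\frac{h^m}{m!}+O(|h|^{m+1}).$$
Hence the zero at $t$ is isolated. ∎
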